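# Sharp size bounds for concise formulations of clique partitioning problems

Claude

*Autonomous unpublished manuscript*

**Abstract**
The Clique Partitioning Problem (CPP) asks for a partition of an edge-weighted complete graph that maximizes the weight inside the clusters. Its standard Integer Linear Programming (ILP) formulation has $3\binom n3$ transitivity constraints. Koshimura et al. (2022) used the signs of the weights to remove many of them, halving the previous count when positive edges are rare. We ask whether arbitrary linear inequalities and additional variables can save another constant factor without weakening the linear programming bound. We determine the leading constant in two settings. First, a smallest formulation that serves all weights has $(\frac12+o(1))\cdot3\binom n3$ inequalities. We construct one from blocks of five vertices and prove a matching lower bound. Second, suppose that the formulation may depend on the signs, but not on the magnitudes, and that edges are independently positive with probability $b$ and negative with probability $c$. If $b=o(n^{-1/2})$ and $bcn\ge n^\varepsilon$ for a fixed $\varepsilon>0$, then with high probability the formulation of Koshimura et al. is smallest up to a factor $1+o(1)$. For every constant $b>0$, in contrast, it can be reduced by a constant factor.

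**Keywords** Clique partitioning problem · Transitivity constraints · Extended formulations · Lower bounds

## 1 Introduction

In the Clique Partitioning Problem (CPP), each pair of vertices has a real weight, and the vertices are to be divided into clusters of maximum total internal weight [8]. Positive weights are often a small minority, as in the following benchmark families of [9].

**Correlation clustering:** A positive edge marks two similar objects. In the protein instances, fewer than 7% of the pairs are positive, and most pairs have weight zero.

**Community detection:** A pair can be positive only if it is a link of the network. In the larger instances, fewer than 1% of the pairs are positive, and nearly half are negative.

The Integer Linear Programming (ILP) formulation of Grötschel and Wakabayashi [8] has a cubic number of transitivity constraints. Dinh and Thai [5], Miyauchi and Sukegawa [13], and Miyauchi et al. [12] reduced this number using the signs of the weights; see also [14]. Koshimura et al. [9] observed that, for each pair of vertices, it is enough to use the positive edges at one endpoint. When each edge is independently positive with probability $b$, their formulation $\mathrm{CP}^*(G)$ has about $1/(2-b)$ times as many constraints as that of [12]. This ratio tends to $1/2$ as $b\to0$. More recently, Sukegawa [17] gave a reduction that also uses the magnitudes of the weights, and asked for reductions that work when many weights are positive.

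These reductions all select a subset of the transitivity constraints. We ask whether the factor $1/2$ of [9] is a limit of that technique or of linear programming itself. We allow arbitrary inequalities and any number of additional variables. We require that the Linear Programming (LP) bound be at least as tight as the standard one, and we count inequalities. Our results are as follows.

1. Without any information about the weights, the standard formulation can be halved asymptotically, and no further (Theorem 2). More generally, every system that admits all partitions and implies $N$ given transitivity constraints has at least $N/2$ inequalities (Theorem 1).
2. For formulations built from the signs alone, $\mathrm{CP}^*(G)$ is asymptotically smallest on sparse random sign patterns (Theorem 3). This holds with high probability if $b=o(n^{-1/2})$ and the probability $c$ of a negative edge satisfies $bcn\ge n^\varepsilon$. In the wider range $c\ge n^{\varepsilon}\max\{b,1/(bn)\}$, at most a fraction $1/5+o(1)$ of the inequalities can be saved.
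3. For every constant $b>0$, additional variables do save a constant fraction of $\mathrm{CP}^*(G)$ (Corollary 1).

Our lower bounds start from the rectangle covering argument of Yannakakis [18] in its fractional form (see [7]). We simplify the rectangles with sunflowers [6], following Razborov [15]. The principle that each inequality of a small LP effectively involves few vertices is due to Chan et al. [3], who used it for superpolynomial bounds. To our knowledge, the leading constants determined here were not known, and it had not been shown that any of the concise formulations is optimal when additional variables are allowed.

## 2 Model

An instance is a complete graph $G=(V,E,w)$ with $V=\{1,\dots,n\}$ and $w:E\to\mathbb R$. A partition of $V$ is represented by $x\in\{0,1\}^E$, where $x_{ij}=1$ if and only if $i$ and $j$ share a cluster. The objective is to maximize $w\cdot x$. The standard formulation $\mathrm P(G)$ has the transitivity constraints

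$$x_{ij}+x_{jk}-x_{ik}\le1\qquad(i,j,k\text{ distinct}).$$

We call $j$ the *middle* and $\{i,k\}$ the *outer pair* of this constraint. Let $\mathrm{LP}(w)$ be the optimal value of $\mathrm P(G)$ when $x$ ranges over $[0,1]^E$.

The *sign pattern* $\Sigma=(E^+,E^-)$ consists of the positive and the negative edges. All other edges have weight zero. Throughout, "neighbor" and "adjacent" refer to $E^+$.

A *formulation* for $\Sigma$ is a system of linear equations and inequalities in the variables $x_e$ ($e\in E^+\cup E^-$) and any additional variables, such that every partition extends to a solution. Its *size* is the number of inequalities, including bounds on variables. Equations are not counted. It is *bound-preserving* if, for every $w$ with sign pattern $\Sigma$, the maximum of $w\cdot x$ over its real solutions is at most $\mathrm{LP}(w)$. Let $s(\Sigma)$ be the minimum size of such a formulation. Let $s_n$ be the minimum size of a single formulation, containing all variables $x_e$, that is bound-preserving for all $w\in\mathbb R^E$.

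In the *random sign model*, each edge is independently positive with probability $b$, negative with probability $c$, and zero otherwise. Both $b$ and $c$ may depend on $n$. "With high probability" means with probability tending to 1 as $n\to\infty$.

For a sequence $P=(v_1,\dots,v_L)$ of $L\ge3$ distinct vertices, the *path inequality* is

$$\sum_{t=1}^{L-1}x_{v_tv_{t+1}}-x_{v_1v_L}\le L-2. \tag{1}$$

It is a sum of $L-2$ transitivity constraints. We call $P$ *conflicted* if its consecutive pairs are positive and $\{v_1,v_L\}$ is negative.

A sign vector $\sigma\in\{+,-\}^V$ defines a partition $x^\sigma$ into two *sides*, one of which may be empty. A sequence of vertices *alternates* under $\sigma$ if the sign changes at least twice along it. The slack of (1) at $x^\sigma$ is the number of sign changes along $P$, minus one if the two ends differ. Hence it is positive exactly when $P$ alternates.

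## 3 Existing concise formulations

The formulation $\mathrm{RP}^*(G)$ of [12] keeps a transitivity constraint when its middle is adjacent to at least one vertex of its outer pair. The formulations of [9] designate one vertex $v$ of each pair as its *end* and the other vertex $z$ as its *root*. They keep only

$$x_{zu}+x_{uv}-x_{zv}\le1\qquad(u\ne z\text{ a neighbor of }v). \tag{2}$$

We denote this constraint by the *triple* $(z;u,v)$. In $\mathrm{CP}^*(G)$ the end is the vertex of larger index. In $\mathrm{ACP}^*(G)$ it is a vertex of smaller degree.

In the random sign model with $bn/\log n\to\infty$, all degrees are $(1+o(1))bn$ with high probability. Both formulations then have size $(1+o(1))bn^3/2$, including the $n(n-1)$ bounds.

The next lemma is essentially known [5, 10, 13]. We prove the form that we need.

**Lemma 1** *(i) A bound-preserving formulation for $\Sigma$ implies (1) for every conflicted path. (ii) $\mathrm{CP}^*(G)$ and $\mathrm{ACP}^*(G)$ are bound-preserving.*

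*Proof* (i) Every real solution satisfies $w\cdot x\le \mathrm{LP}(w)$ for all $w$ with sign pattern $\Sigma$. By continuity, this also holds for the coefficient vector $w$ of (1), for which $\mathrm{LP}(w)\le L-2$.

(ii) We first derive (1) for every path of positive edges, by induction on $L$. By symmetry, let $v_L$ be the end of the pair $\{v_1,v_L\}$. Then $(v_1;v_{L-1},v_L)$ is one of the constraints (2). This settles $L=3$. For $L>3$, add to it the inequality of $(v_1,\dots,v_{L-1})$.

Now let $x$ be a real solution, and give each positive edge the length $1-x_e$. Put $x'_{ij}=\max\{0,1-\mathrm{dist}(i,j)\}$. Then $x'\in[0,1]^E$ satisfies all transitivity constraints. We have $x'\ge x$ on $E^+$, and (1) gives $x'\le x$ on $E^-$. Thus $w\cdot x\le w\cdot x'\le\mathrm{LP}(w)$. □

## 4 A new concise formulation and its optimality

### 4.1 Overview of the main idea

Five vertices carry 30 transitivity constraints, but they have only 15 nontrivial cuts. The vector $1-x$ of any partition is a nonnegative combination of cuts, and every such combination satisfies the triangle inequalities. We can therefore replace 30 inequalities by the nonnegativity of 15 multipliers. Describing a small cut cone or polytope by its generators is a standard way to strengthen a relaxation [1, 4]. Here we use it to reduce the size.

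For the converse, we use the following form of Yannakakis's argument [18].

**Lemma 2** *Suppose that a formulation of size $R$ implies (1) for every $P$ in a family $\mathcal P$. Then there are sets $\mathcal P_r\subseteq\mathcal P$ and $\Omega_r\subseteq\{+,-\}^V$, for $r=1,\dots,R$, with the following property. A sequence $P\in\mathcal P$ alternates under $\sigma$ if and only if $P\in\mathcal P_r$ and $\sigma\in\Omega_r$ for some $r$.*

*Proof* Extend each $x^\sigma$ to a solution, and let $q_r(\sigma)\ge0$ be the slack of the $r$-th inequality at that solution. By Farkas' lemma, the slack of (1) at $x^\sigma$ equals $\lambda_{P,0}+\sum_r\lambda_{P,r}q_r(\sigma)$, with nonnegative multipliers that do not depend on $\sigma$. A constant $\sigma$ has slack zero, so $\lambda_{P,0}=0$. Take $\mathcal P_r=\{P:\lambda_{P,r}>0\}$ and $\Omega_r=\{\sigma:q_r(\sigma)>0\}$. □

An inequality may thus serve many constraints, but each new vertex that they involve makes $\Omega_r$ smaller. Our lower bounds compute this trade-off exactly.

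### 4.2 BP(G)

Let $\mathcal B$ be a family of five-element subsets of $V$, called *blocks*, any two of which share at most two vertices. For each block $B$, introduce continuous variables $t_{B,v}\ge0$ for $v\in B$. For each of the ten pairs $f\subset B$, impose

$$\sum_{\substack{e\subset B\\ e\cap f\ne\emptyset}}x_e-2\sum_{e\subset B\setminus f}x_e+2\sum_{v\in f}t_{B,v}-\sum_{v\in B\setminus f}t_{B,v}\le1, \tag{3}$$

where $e$ ranges over pairs. The formulation $\mathrm{BP}(G)$ is obtained from $\mathrm P(G)$ by replacing the 30 transitivity constraints inside each block with these 15 inequalities.

**Lemma 3** *Every partition extends to a solution of the 15 inequalities of a block $B$. These inequalities imply all transitivity constraints inside $B$.*

*Proof* Put $y=1-x$. The slack of (3) is the linear function

$$\Lambda_f(y,t)=\sum_{e\cap f\neq\emptyset}y_e-2\sum_{e\cap f=\emptyset}y_e-2\sum_{v\in f}t_v+\sum_{v\notin f}t_v,$$

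with all sums taken inside $B$. For $S\subseteq B$, let $\delta(S)$ be the incidence vector of the pairs separated by $S$, and let $\mathbf 1_v$ be a unit vector. Direct substitution gives $\Lambda_f(\delta(\{v\}),2\cdot\mathbf 1_v)=0$ for all $v$ and $f$. For a pair $g$, it gives $\Lambda_f(\delta(g),0)=6$ if $f=g$, and $0$ otherwise.

Every nontrivial cut of $B$ has a side with one or two vertices, so every cut extends to a solution of $\Lambda_f\ge0$, $t\ge0$. For a partition, the restriction of $y$ to $B$ is $\frac12\sum_K\delta(K\cap B)$, summed over the clusters $K$. The first claim follows by linearity.

For the second claim, write $B=\{1,\dots,5\}$ and add (3) for $f=\{1,3\},\{2,4\},\{2,5\}$. The result is

$$3(x_{12}+x_{23}-x_{13})+3t_{B,2}\le3 .$$

This implies $x_{12}+x_{23}-x_{13}\le1$. The other constraints follow by symmetry. □

Thus $\mathrm{BP}(G)$ with binary $x$ describes exactly the partitions, and it is bound-preserving for all weights. Its size is

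$$3\binom n3-15|\mathcal B|+n(n-1). \tag{4}$$

By Rödl's theorem [16], the blocks can be chosen with $|\mathcal B|=(1-o(1))\binom n3/10$. For $n=4^k+1$ there is a Steiner system $S(3,5,n)$ [2], and then $|\mathcal B|=\binom n3/10$.

**Example 1** For $n=65$, $\mathrm P(G)$ has 131,040 transitivity constraints. $\mathrm{BP}(G)$ replaces them with 43,680 constraints (3) and 21,840 nonnegative continuous variables.

### 4.3 The matching lower bound

A uniformly random $\sigma$ yields only the constant $4/9$ in the argument below, so we bias the signs. Let $p=1/\sqrt3$ and $q=1-p$. For integers $\alpha,\beta\ge0$, define

$$a(\alpha,\beta)=\beta\binom\alpha2p^{\alpha-2}q^{\beta-1},\qquad F(\alpha,\beta)=a(\alpha,\beta)+a(\beta,\alpha).$$

**Lemma 4** *$F(\alpha,\beta)\le2$ for all $\alpha,\beta$.*

*Proof* $F$ is symmetric, and it vanishes if $\alpha\beta=0$ or $\alpha+\beta\le2$. The remaining values with $\alpha+\beta\le7$ are listed below.

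| $(\alpha,\beta)$ | $F$ | $(\alpha,\beta)$ | $F$ |
|---|---|---|---|
| (2,1) | $1$ | (4,2) | $4q+4q^3<1.993$ |
| (3,1) | $3p<1.74$ | (3,3) | $18pq^2<1.86$ |
| (2,2) | $4q<1.70$ | (6,1) | $15p^4<1.67$ |
| (4,1) | $6p^2=2$ | (5,2) | $20p^3q+5q^4<1.79$ |
| (3,2) | $6pq+3q^2=2$ | (4,3) | $18p^2q^2+12pq^3<1.60$ |
| (5,1) | $10p^3<1.93$ | | |

Let $j=\alpha+\beta$ with $\alpha,\beta\ge1$. The definition gives

$$(j-3)\,a(\alpha,\beta)=\alpha p\,a(\alpha-1,\beta)+\beta q\,a(\alpha,\beta-1).$$

Since $q<p$, it follows that

$$(j-3)F(\alpha,\beta)\le p\bigl(\alpha F(\alpha-1,\beta)+\beta F(\alpha,\beta-1)\bigr).$$

For $j\ge8$ we have $pj\le j-3$, and induction on $j$ completes the proof. □

**Theorem 1** *A formulation that implies $N$ distinct transitivity constraints has size at least $N/2$.*

*Proof* View the constraints as sequences of three vertices, and apply Lemma 2. Choose each $\sigma_v$ independently, equal to $+$ with probability $p$. Call a constraint *hit* if its outer pair has sign $+$ and its middle has sign $-$. This has probability $p^2q$, and a hit constraint alternates. Hence

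$$Np^2q\le\sum_{r=1}^R\mathbb E\bigl[\mathbf 1(\sigma\in\Omega_r)\cdot\#\{\text{hit constraints in }\mathcal P_r\}\bigr]. \tag{5}$$

Fix $r$ with $\mathcal P_r$ and $\Omega_r$ nonempty. Regard $\mathcal P_r$ as a 3-uniform hypergraph, and let $g$ be its number of connected components. Under every $\sigma\in\Omega_r$, all members of $\mathcal P_r$ alternate. This determines $\sigma$ on each component up to reversing all its signs.

Consider a component whose sides have $\alpha\ge2$ and $\beta\ge1$ vertices. It receives one of its two allowed patterns with probability $p^\alpha q^\beta+p^\beta q^\alpha\le pq\le1/4$. The number of its hit constraints is at most $\beta\binom\alpha2$ in one pattern and $\alpha\binom\beta2$ in the other. Different components receive independent signs, so this component contributes at most $p^2q\,F(\alpha,\beta)\,4^{-(g-1)}$ to (5).

By Lemma 4 and $g\,4^{-(g-1)}\le1$, each term of (5) is at most $2p^2q$. Thus $N\le2R$. □

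A formulation that is bound-preserving for all weights implies every transitivity constraint. Combining Theorem 1 with (4) gives our first sharp bound.

**Theorem 2** *For all $n\ge3$, $s_n\ge\frac32\binom n3$. As $n\to\infty$, $s_n=(1+o(1))\frac32\binom n3$. If $n=4^k+1$ with $k\geq1$, then $s_n\le\frac32\binom n3+n(n-1)$.*

**Corollary 1** *In the random sign model with constant $b>0$ and constant $c$, with high probability*

$$\frac{b^2c}{2}-o(1)\ \le\ \frac{s(\Sigma)}{3\binom n3}\ \le\ \min\Bigl\{\frac12,\ b-\frac{b^{10}}2\Bigr\}+o(1).$$

*The corresponding ratio for $\mathrm{CP}^*(G)$ and $\mathrm{ACP}^*(G)$ is $b+o(1)$.*

*Proof* The expected number of transitivity constraints that correspond to conflicted paths is $3b^2c\binom n3$. Lemma 1(i) and Theorem 1 apply to them. The bound $1/2$ comes from $\mathrm{BP}(G)$.

For the other upper bound, fix $\mathcal B$ as in Rödl's theorem. If all ten edges of a block are positive, then $\mathrm{CP}^*(G)$ contains all 30 of its transitivity constraints. Replacing them as in Lemma 3 keeps the formulation bound-preserving and saves 15 inequalities. The expected number of such blocks is $b^{10}|\mathcal B|$.

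Both random counts change by $O(n)$ when one sign changes. By the Efron–Stein inequality their variances are $O(n^4)$, so they are within $o(n^3)$ of their means with high probability. □

## 5 Optimality of CP\*(G) for sparse positive edges

### 5.1 Overview and setting

We show that every bound-preserving formulation imitates $\mathrm{CP}^*(G)$. For almost every $\sigma$ and almost every pair on one side, it must handle almost all cut edges at one of the two endpoints. The choice of endpoint may depend on $\sigma$. We then show that such one-sided families of triples gain nothing from sharing inequalities when $b=o(n^{-1/2})$, and at most a factor $5/4$ otherwise.

Throughout this section, fix $\varepsilon>0$, put $d=bn$, and assume

$$c\ge n^\varepsilon\max\{b,\,1/d\}. \tag{6}$$

In particular, $d\ge n^\varepsilon$ and $b=o(1)$. Fix a small $\gamma>0$, and set

$$\eta=\gamma^3/8,\qquad \ell=\lceil4/\varepsilon\rceil,\qquad L=3\ell+3,\qquad \Delta=(1+d^2/n)\log n .$$

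Implicit constants may depend on $\varepsilon$ and $\gamma$, and $n$ is sufficiently large. With high probability, $\Sigma$ has the following properties.

* **(R1)** Every vertex has $(1+o(1))d$ neighbors. Any two vertices have at most $\Delta$ common neighbors.
* **(R2)** The adjacency matrix $A$ of $E^+$ satisfies $\|A-bJ\|\le C\sqrt d$, where $J$ is the all-ones matrix and $C$ is a constant.
* **(R3)** Any two disjoint sets of $m=\lfloor\eta d/2\rfloor$ vertices are joined by at least $cm^2/2$ negative edges.

Property (R1) follows from binomial tail bounds, and (R2) is a special case of [11, Theorem 5.2]. Property (R3) fails with probability at most $n^{2m}e^{-cm^2/8}=o(1)$. From now on we fix such a $\Sigma$.

**Lemma 5** *Let $X\subseteq V$ with $|X|\ge n/3$, and suppose that every vertex of $X$ has at least $d/3$ neighbors in $X$. For $\ell\le g\le L$, any two vertices of $X$, possibly equal, are joined by $\Theta(d^g/n)$ positive walks of length $g$ in $X$. If the vertices are distinct and $g\ge2\ell$, the same holds for paths.*

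*Proof* Let $A_X$ and $D_X$ be the adjacency and degree matrices of the subgraph induced on $X$. By (R2), $D_X^{-1/2}A_XD_X^{-1/2}$ differs from a positive semidefinite matrix of rank one by a matrix of norm $O(d^{-1/2})$. So all its eigenvalues, except the largest eigenvalue 1, are $O(d^{-1/2})$ in absolute value.

Hence the $g$-step transition probabilities of the random walk differ from the stationary probabilities by $O(d^{-g/2})=O(n^{-2})$. The stationary probabilities are $\Theta(1/n)$, and each walk from a given vertex has probability $\Theta(d^{-g})$. This proves the first claim.

A walk with distinct endpoints that repeats a vertex consists of a closed walk of length $h\ge1$ inserted into a walk of length $g-h\ge1$. One of the two lengths is at least $\ell$. The other part, of length $k$ say, has $O(d^{k-1})$ choices given its endpoints. There are thus only $O(d^{g-1}/n)$ such walks. □

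### 5.2 Kernels

Fix a bound-preserving formulation of size $R$. We may assume $R\le n^2d$, since otherwise the desired lower bound holds. Let $\mathcal P$ be the set of conflicted paths $(v_1,\dots,v_L)$. Lemmas 1(i) and 2 provide the sets $\mathcal P_r$ and $\Omega_r$. In this section $\sigma$ is uniformly random.

A *fragment* is the restriction of a path in $\mathcal P$ to a set of positions. It records both the positions and their vertices. It alternates if its vertices, read in order of position, alternate.

**Lemma 6** *For each $r$ there is a family $\mathcal K_r$ of $(\log n)^{O(1)}$ fragments, called kernels, such that:*

*(i) every path in $\mathcal P_r$ extends a kernel in $\mathcal K_r$;*

*(ii) with probability $1-o(1)$, for every $r$ with $\sigma\in\Omega_r$, all kernels in $\mathcal K_r$ alternate.*

*Proof* Let $h=\lceil\log^2n\rceil$. If $\mathcal P_r$ is empty, let $\mathcal K_r$ be empty. Otherwise, start from the empty fragment, and process a fragment $Y$ as follows.

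If $Y$ is a whole path, declare it a kernel. If not, take a maximal family of paths in $\mathcal P_r$ that extend $Y$ and are pairwise vertex-disjoint outside $Y$. If this family has at least $h$ members, declare $Y$ a kernel. If it has fewer, its vertices outside $Y$ form a set of at most $hL$ vertices that meets every path of $\mathcal P_r$ extending $Y$. In that case, process every fragment of a path in $\mathcal P_r$ obtained from $Y$ by placing one of these vertices at one new position.

The recursion has depth at most $L$. It produces at most $(hL^2)^L$ kernels, and they satisfy (i).

A kernel that is a whole path alternates under every $\sigma\in\Omega_r$. For any other kernel $Y$, condition on signs of its vertices under which it does not alternate. Each of its $h$ paths then fails to alternate with probability at least $2^{-L}$, and these events are independent. If $\sigma\in\Omega_r$, none of them occurs. So the probability that $\sigma\in\Omega_r$ and $Y$ does not alternate is at most $(1-2^{-L})^h=n^{-\omega(1)}$. A union bound over all kernels gives (ii). □

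Divide the positions into three *segments*: $\{1,2\}$, $\{3,\dots,L-2\}$ and $\{L-1,L\}$. A kernel is *basic* if its set of positions is one of the following four. Each basic kernel defines a triple, as shown.

| Positions | Triple |
|---|---|
| $\{2,3,L-1\}$ | $(v_{L-1};v_3,v_2)$ |
| $\{2,3,L\}$ | $(v_L;v_3,v_2)$ |
| $\{2,L-2,L-1\}$ | $(v_2;v_{L-2},v_{L-1})$ |
| $\{1,L-2,L-1\}$ | $(v_1;v_{L-2},v_{L-1})$ |

A basic kernel with triple $(z;u,v)$ alternates exactly when $\sigma_z=\sigma_v\ne\sigma_u$. Let $\mathcal T_r$ be the set of triples defined by the basic kernels in $\mathcal K_r$. A kernel is *rare* if it meets all three segments and is not basic.

**Lemma 7** *Only $o(cnd^{L-1})$ paths in $\mathcal P$ extend a rare kernel of any $\mathcal K_r$.*

*Proof* Consider a gap of $g$ steps between two prescribed positions of a path. By (R1) it can be filled in $O(d^{g-1})$ ways, and in $O(\Delta d^{g-2})$ ways if $g\ge2$. By Lemma 5 with $X=V$, it can be filled in $O(d^g/n)$ ways if $g\ge\ell$. Each position before the first or after the last prescribed position has $O(d)$ choices.

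If a rare kernel has three positions, both of its gaps have at least two steps, since otherwise it would be basic. If it has more, retain four positions that meet all three segments, which leaves three gaps. In both cases the gaps have at least $L-3=3\ell$ steps in total, so one of them has at least $\ell$ steps. The kernel therefore has $O(d^{L-1}\Delta/(nd^2))$ extensions.

There are at most $n^2d(\log n)^{O(1)}$ kernels. The total is at most $nd^{L-1}(1/d+b)(\log n)^{O(1)}$, and (6) finishes the proof. □

### 5.3 Every formulation chooses endpoints

Call $\sigma$ *good* if it satisfies the conclusion of Lemma 6(ii), each side has $(\frac12+o(1))n$ vertices, and every vertex has $(\frac12+o(1))d$ neighbors on each side. By Chernoff bounds, the error terms can be fixed so that $\sigma$ is good with probability $1-o(1)$.

Fix a good $\sigma$. A triple is *active* if it belongs to $\mathcal T_r$ for some $r$ with $\sigma\in\Omega_r$. For distinct $z,v$ on the same side, say that $z$ *serves* $v$ if $(z;u,v)$ is active for all but at most $\gamma d$ of the neighbors $u$ of $v$ on the other side. A pair on one side is *neglected* if neither of its vertices serves the other.

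**Lemma 8** *For every good $\sigma$, each side contains at most $\gamma n^2$ neglected pairs.*

*Proof* Suppose that a side $X$ contains more, and let $X'$ be the other side. For adjacent $u\in X'$ and $i\in X$, put

$$I(u,i)=\{z\in X\setminus\{i\}:(z;u,i)\text{ is not active}\}.$$

Consider the quadruples $(u,i,k,v)$ with $i,k\in X$ and $u,v\in X'$ such that $ui,vk\in E^+$, $k\in I(u,i)$ and $i\in I(v,k)$. The neglected pairs provide at least $\gamma^3n^2d^2$ of them.

Discard a quadruple if $k$ has fewer than $\eta d$ neighbors in $I(u,i)$, or $i$ has fewer than $\eta d$ neighbors in $I(v,k)$. To count these, fix $(u,i)$, and let $S$ be the set of vertices of $I(u,i)$ with fewer than $\eta d$ neighbors in $I(u,i)$. By (R2),

$$b|S|^2-C\sqrt d\,|S|\le\mathbf 1_S^{\top}A\mathbf 1_S\le\eta d|S|,$$

so $|S|\le2\eta n$. There are at most $nd$ choices of $(u,i)$, and at most $d$ choices of $v$ given $k$. By symmetry, at most $4\eta n^2d^2=\gamma^3n^2d^2/2$ quadruples are discarded. We also discard the $O(nd^2)$ quadruples with $u=v$. Then $\Omega(n^2d^2)$ remain.

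For each remaining quadruple, choose a neighbor $i'$ of $i$ in $I(v,k)$ and a neighbor $k'$ of $k$ in $I(u,i)$ such that $i'k'$ is negative. The two candidate sets contain disjoint subsets of size $m$, so (R3) gives $\Omega(cd^2)$ choices. The vertices $i',i,k,k'$ are distinct. Next choose a positive path of length $L-5$ from $u$ to $v$ inside $X'$. By Lemma 5 there are $\Omega(d^{L-5}/n)$ choices. Altogether we obtain $\Omega(cnd^{L-1})$ distinct conflicted paths

$$P=(i',i,u,\dots,v,k,k').$$

Each such $P$ has its first and last segments in $X$ and its middle segment in $X'$, so it alternates. Hence $P\in\mathcal P_r$ for some $r$ with $\sigma\in\Omega_r$, and $P$ extends a kernel $Y\in\mathcal K_r$. As $\sigma$ is good, $Y$ alternates and must meet all three segments.

If $Y$ were basic, one of $(k;u,i)$, $(k';u,i)$, $(i;v,k)$ and $(i';v,k)$ would be active. Our choices exclude all four. Thus every such $P$ extends a rare kernel, contradicting Lemma 7. □

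### 5.4 Limits on sharing inequalities

For a given $\sigma$, call a set $\mathcal U$ of triples *one-sided* if the following two conditions hold.

* Every $(z;u,v)\in\mathcal U$ has $\sigma_z=\sigma_v\ne\sigma_u$, and $u$ is adjacent to $v$ but not to $z$.
* Triples of $\mathcal U$ with the same outer pair have the same root.

Call $\mathcal U$ *separated* if, in addition, no outer pair of $\mathcal U$ has a common neighbor.

**Lemma 9** *A one-sided set of triples contained in a set of $j\ge3$ vertices has at most $\frac54\cdot2^{j-3}$ members. A separated one has at most $2^{j-3}$.*

*Proof* Among the $j$ vertices, let $N(v)$ be the set of neighbors of $v$ on the other side. An outer pair $\{z,v\}$ contributes at most $\max\{|N(v)\setminus N(z)|,|N(z)\setminus N(v)|\}$ triples. If one side is empty, there are no triples. If one side is a single vertex, there are at most $\lfloor(j-1)^2/4\rfloor$ triples, which equals $2^{j-3}$ for $j=3,4,5$.

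Suppose that the sides have two vertices each. If one pair contributes two triples, the other pair has equal neighborhoods and contributes none. The total is therefore at most 2.

Suppose that the sides are $\{s,t\}$ and a set of three vertices. Among these three, let $n_s,n_t,n_2,n_0$ count the vertices adjacent to $s$ only, to $t$ only, to both, and to neither. The total is at most

$$n_sn_t+(n_s+n_t)(n_2+n_0)+2n_2n_0+\max\{n_s,n_t\},$$

where the last term comes from the pair $\{s,t\}$. If $n_s+n_t$ is 0, 2 or 3, this expression is at most 4. If $n_s+n_t=1$, it equals $3+2n_2n_0$, which exceeds 4 only when $n_2=n_0=1$. In that case it equals 5, and $s,t$ have a common neighbor. A separated set then loses the last term and has at most 4 members.

For $j\ge6$, some vertex lies in at most a fraction $3/j\le1/2$ of the triples. Deleting it and applying induction proves both bounds. □

We can now prove the second sharp bound.

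**Theorem 3** *Fix $\varepsilon>0$, and consider the random sign model with $c\ge n^\varepsilon\max\{b,1/(bn)\}$. With high probability,*

$$\Bigl(\frac45-o(1)\Bigr)\frac{bn^3}2\le s(\Sigma)\le(1+o(1))\frac{bn^3}2 .$$

*If also $b=o(n^{-1/2})$, then with high probability $s(\Sigma)=(1+o(1))\,bn^3/2$.*

*Proof* The upper bound follows from Lemma 1(ii). For the lower bound, put $\kappa=1$ if $b=o(n^{-1/2})$, and $\kappa=5/4$ otherwise.

Let $\sigma$ be good. There are $(\frac14+o(1))n^2$ pairs whose vertices lie on the same side. By Lemma 8, all but $2\gamma n^2$ of them are not neglected. For each such pair, choose as root a vertex that serves the other, and collect the active triples with this root and outer pair. Each pair supplies at least $(\frac12-\gamma-o(1))d$ triples.

Delete the triples whose root and middle are adjacent. There are $O(nd^2)=o(n^2d)$ of them. If $\kappa=1$, also delete the triples whose outer pair has a common neighbor. There are $O(nd^3)$ of these, which is $o(n^2d)$ because $d^2=o(n)$. The remaining set $\mathcal U(\sigma)$ is one-sided, it is separated if $\kappa=1$, and

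$$|\mathcal U(\sigma)|\ge\Bigl(\frac18-2\gamma\Bigr)n^2d .$$

All its triples are active. Taking expectations gives

$$(1-o(1))\Bigl(\frac18-2\gamma\Bigr)n^2d\le\sum_{r=1}^R\mathbb E\bigl[\mathbf 1(\sigma\text{ good},\ \sigma\in\Omega_r)\cdot|\mathcal U(\sigma)\cap\mathcal T_r|\bigr]. \tag{7}$$

Fix $r$ with $\mathcal T_r\ne\emptyset$. Let the connected components of the hypergraph $\mathcal T_r$ have $j_1,\dots,j_g\ge3$ vertices. If $\sigma$ is good and lies in $\Omega_r$, then $\sigma_z=\sigma_v\ne\sigma_u$ for all $(z;u,v)\in\mathcal T_r$. This event has probability at most $\prod_i2^{-(j_i-1)}$. By Lemma 9, the $r$-th term of (7) is at most

$$\kappa\Bigl(\sum_{i=1}^g2^{j_i-3}\Bigr)\prod_{i=1}^g2^{-(j_i-1)}\le\frac\kappa4\,g\,4^{-(g-1)}\le\frac\kappa4 .$$

Consequently $R\ge(1-16\gamma-o(1))\,n^2d/(2\kappa)$. Since $\gamma>0$ is arbitrary and $n^2d=bn^3$, the theorem follows. □

When $b=o(1)$ and $bn\ge n^\varepsilon$, the size of $\mathrm{RP}^*(G)$ is $(1+o(1))bn^3$ with high probability. We obtain the following answer to our opening question.

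**Corollary 2** *If $b=o(n^{-1/2})$ and $bcn\ge n^\varepsilon$ for a fixed $\varepsilon>0$, then with high probability $\mathrm{CP}^*(G)$ and $\mathrm{ACP}^*(G)$ have size $(1+o(1))s(\Sigma)$. In particular, no bound-preserving formulation built from the signs improves on the limiting ratio $1/2$ to $\mathrm{RP}^*(G)$.*

The hypothesis allows $c=o(1)$. In that case almost all constraints of $\mathrm{CP}^*(G)$ have an outer pair of weight zero, yet their number still cannot be reduced by a constant factor.

## 6 Conclusions

We studied how many inequalities a CPP formulation needs in order to retain the standard LP bound when additional variables are free. Without information about the weights, the answer is asymptotically half of the standard count, and blocks of five vertices attain it. For random signs with $b=o(n^{-1/2})$ and $bcn\ge n^\varepsilon$, the one-sided constraints of Koshimura et al. already attain the minimum asymptotically.

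We have not determined the leading constant for denser sign patterns. In the rest of the range (6), it lies between $4/5$ and $1$ times that of $\mathrm{CP}^*(G)$, and the gap in our proof comes from the single five-vertex configuration in Lemma 9. For constant $b$, Corollary 1 shows that $\mathrm{CP}^*(G)$ is not optimal but does not identify the optimum. Our lower bounds do not cover formulations that depend on the magnitudes of the weights, such as that of [17]. Finally, we have not run computational experiments. Whether the smaller number of rows in $\mathrm{BP}(G)$ compensates for their greater density remains to be tested.
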